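\documentclass{article}

\usepackage{amsthm,amsmath,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\wht}{\widehat}
\newcommand{\wtd}{\widetilde}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\blambda}{\boldsymbol{\lambda}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tr}{\mathop{\rm tr}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\large \bf OPTIMAL REGRET FOR LARGE NUMBERS OF\\ LINEARLY RELATED ARMS}

\bigskip
{\bf Abstract}
\end{center}

\smallskip
Chan and Hu (2019) showed that with $N$ rewards from $K=N^{\zeta+o(1)}$ unrelated normal arms,
the optimal regret is $1-\zeta$ times the Lai--Robbins bound.
We extend their theorem to means lying in an arbitrary known linear space of dimension $p=N^{\zeta+o(1)}$.
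When $K=pN^{o(1)}$, and under conditions on the gaps,
the optimal regret is $1-\zeta$ times the Graves--Lai bound, uniformly over all such spaces.
It is achieved without knowledge of $N$.
The reason is that the optimal allocation can be nearly matched even when a small fraction of the means are badly estimated.
The condition on $K$ cannot be removed.
When $K=N^{\kappa+o(1)}$ with $\kappa>\zeta$ and the space is drawn at random,
we show that the locally minimax constant is $(\sqrt{1-\zeta}+\sqrt{\kappa-\zeta})^2$.

\section{Introduction}

Consider $K$ arms, with arm $k$ producing independent N$(\mu_k,1)$ rewards.
A bandit algorithm collects $N$ rewards one at a time,
using those already seen to choose the next arm.
Let $\mu_*=\max_k \mu_k$ and let $d_k=\mu_*-\mu_k$ be the gap of arm $k$.
The arm is optimal if $d_k=0$ and inferior otherwise.
If $N_k$ rewards come from arm $k$, then the regret at $\bmu=(\mu_1,\ldots,\mu_K)$ is
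$$R_N(\bmu)=\sum_{k=1}^K d_k E_{\bmu} N_k.$$

For $K$ fixed, Lai and Robbins (1985) proved that an algorithm with sub-polynomial regret at every $\bmu$
has $R_N(\bmu) \geq [1+o(1)] r(\bmu) \log N$, where
\begin{equation} \label{rLR}
r(\bmu)=\sum_{k: d_k>0} \tfrac{2}{d_k}.
\end{equation}
Upper confidence bound (UCB) algorithms attain this,
see Lai (1987) and Agrawal (1995), and Ren and Zhang (2024) for finite $N$ bounds.
Chan and Hu (2019) allowed $K=N^{\zeta+o(1)}$ with $0 \leq \zeta<1$.
Their main theorem is that when the gaps are neither polynomially small nor polynomially large,
the optimal regret is
\begin{equation} \label{CH}
[1-\zeta+o(1)] r(\bmu) \log N,
\end{equation}
apart from the cost of one reward from each arm.
Their UCB-Large algorithm uses, after $n$ rewards, a confidence coefficient close to $\log(n/K)$ instead of $\log n$.
Coefficients that shrink with $K$ also appear in Audibert and Bubeck (2009) and Garivier et al.\ (2022).
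Lattimore (2016, 2018) replaced $K$ by an effective number of arms,
and obtained bounds for all gaps up to constant factors.

These results treat the means as unrelated.
Large collections of arms are however often assembled from shared components.
We therefore let
\begin{equation} \label{model}
\mu_k=a_k^T \theta, \quad 1 \leq k \leq K,
\end{equation}
with $\theta$ unknown and $a_1,\ldots,a_K$ known non-zero covariates spanning $\mathbb{R}^p$.
Thus $\bmu$ lies in a known $p$-dimensional space $\cL$.
Unrelated arms are the case $K=p$.

A design is a vector $w$ of $K$ non-negative weights. Let
$$V(w)=\sum_{k=1}^K w_k a_k a_k^T, \qquad v_k(w)=\inf \{ c>0: a_k a_k^T \preceq cV(w) \},$$
so that $v_k(w)$ is the variance of the least squares estimate of $\mu_k$ when each arm $j$ has $w_j$ rewards.
From now on let
\begin{equation} \label{rGL}
r(\bmu)=\inf \Big\{ \sum_{k=1}^K w_k d_k: v_k(w) \leq \tfrac{d_k^2}{2} \mbox{ for all inferior } k \Big\}.
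\end{equation}
This equals (\ref{rLR}) when $K=p$, is never larger, and can be much smaller.

The constant (\ref{rGL}) is that of Graves and Lai (1997), in the form given by Lattimore and Szepesv\'{a}ri (2017),
who showed that $r(\bmu) \log N$ is the optimal regret for $p$ and $K$ fixed.
Other optimal algorithms for this setting are in Combes, Magureanu and Prouti\`{e}re (2017),
Tirinzoni et al.\ (2020) and Kirschner et al.\ (2021).
Wagenmaker, Katz-Samuels and Jamieson (2021) and Wagenmaker and Foster (2023) developed finite $N$ theories.
To our knowledge no earlier result for related arms identifies the leading constant when $p$ grows polynomially with $N$.

Let $p=N^{\zeta+o(1)}$ and $K=N^{\kappa+o(1)}$, with $0<\zeta<1$.
We prove that if $\kappa=\zeta$, then (\ref{CH}) with $r(\bmu)$ given by (\ref{rGL}) is the optimal regret for {\it every} choice of covariates.
No bounds on their norms or conditioning are needed.
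It is enough that the optimal arm is unique and the gaps lie in a fixed compact subset of $(0,\infty)$,
and weaker conditions are given in Section~3.
For $K=p$ they cover all the mean vectors in Theorems 1 and 2 of Chan and Hu.
We then prove that the theorem stops at $\kappa=\zeta$.
For $\kappa>\zeta$ and random covariates, $1-\zeta$ has to be replaced, in a locally minimax sense, by
\begin{equation} \label{new}
(\sqrt{1-\zeta}+\sqrt{\kappa-\zeta})^2.
\end{equation}
This can exceed 1, in which case even the Graves--Lai bound is out of reach.

The difficulty in the upper bound is that the best design depends on all the gaps jointly.
For $K$ fixed a pilot sample of negligible cost estimates all of them accurately.
Here the same guarantee would require a confidence coefficient of order $\log K$,
at a cost comparable to the whole regret.
We have to plan with estimates that are wrong for many arms, without knowing which.
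Our main tool is a lemma showing that any part of a design can be removed and the loss repaired,
at a cost controlled by the rank of that part.

UCB-Design is described in Section 2, and its optimality is stated in Section 3.
Section 4 is about $\kappa>\zeta$.
The theorems are proved in Sections 5 and 6, and the facts about designs in Appendix A.

\section{UCB-Design}

We first explain how fractional weights are sampled.
The partial sums of the rewards of arm $k$ are the values at integer times of a Brownian motion with drift $\mu_k$.
The algorithm can fill in this path by simulating Brownian bridges, which do not depend on $\mu_k$.
To take {\it length} $w_k$ from arm $k$ is to read the increment $Y_k$ of the path over the next unread interval of that length,
drawing rewards as needed.
To sample the design $w$ is to do this for all arms.
Given what was read earlier, the least squares estimate $a_k^T V(w)^- \sum_j a_j Y_j$ is then N$(\mu_k,v_k(w))$ whenever $v_k(w)<\infty$.
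A total length $M_k$ uses $\lceil M_k \rceil$ rewards.

The algorithm has two inputs, an accuracy $0<\eta \leq \frac{1}{20}$ and a number $0<\Delta \leq \frac{1}{2}$.
It is tuned for gaps in $[\Delta,\Delta^{-1}]$, and it does not use $N$. Let
\begin{gather*}
\Lambda=\tfrac{\log(eK)}{\eta \Delta}, \qquad g=\log(K/p)+30 \log \Lambda, \qquad q=p \Lambda^{-10}, \qquad s=\lfloor p \Lambda^{-20} \rfloor, \\
J=\lceil 2 \log_2(1/\Delta) \rceil, \qquad y_j=2^{-j} \Delta^{-1}.
\end{gather*}
Hence $\frac{\Delta}{2}<y_J \leq \Delta$.
We write $a \vee b=\max(a,b)$, and $C$ for absolute constants that may change from line to line.

For a vector $h$ of positive numbers, to be viewed as estimated gaps, let
$$\Psi(h)=\min \Big\{ \sum_k w_k h_k: v_k(w) \leq h_k^2 \mbox{ for all } k \Big\}.$$
The minimizer may put heavy weight on an arm whose gap has been underestimated,
and it may involve far more than $p$ arms.
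Part (a) below corrects both defects.

\begin{lem} \label{lemdesign}
{\rm (a)} Let $h_k \geq y>0$ for all $k$.
There is a design $w=w(h)$, with at most $Cp/\eta^2$ positive weights and total weight at most $2p/y^2$, such that
\begin{align}
& v_k(w) \leq h_k^2 \mbox{ for all } k, \label{d1} \\
& \sum_k w_k h_k \leq (1+\eta)^2 \Psi(h)+\tfrac{3q}{\eta y}, \label{d2} \\
& \sum_{k \in B} w_k \leq \tfrac{4q}{\eta y^2} \mbox{ for every set $B$ of at most $s$ arms}. \label{d3}
\end{align}
{\rm (b)} Let $c \geq 1$ and let $A$ be a set of arms whose covariates have rank $\rho$.
There is a design on $A$ with integer weights totalling at most $C \rho c$, such that $v_k \leq c^{-1}$ for all $k \in A$.
\end{lem}

When $K=p$ we have $v_k(w)=w_k^{-1}$.
In that case we use the smallest possible weights, $h_k^{-2}$ in (a) and $\lceil c \rceil$ in (b).

\smallskip
\underline{UCB-Design, pilot stage}.
Start with $h_k=y_0$ for all $k$. For $j=0,\ldots,J-1$:
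\begin{enumerate}
\item Call arm $k$ active if $h_k=y_j$.
Sample the design $2g \eta^{-2} w(h)$, formed with $y=y_j$.
(When $K=p$ sample only the active arms.)
For each active arm let $\wht \mu_k$ be the least squares estimate from this sample.
The other arms keep their previous estimates.

\item Take a further length $2(g+\log K)/(\eta y_j)^2$ from each of the $s+1$ arms with the largest $\wht \mu_k$.
Let $x_j$ be the largest of the $s+1$ new sample means, and call the arm attaining it the leader.

\item Update $h_k=y_{j+1} \vee (x_j-\wht \mu_k)$ for all $k$.
\end{enumerate}

\underline{UCB-Design, main stage}.
Keep the final leader, $h$ and $w=w(h)$, formed with $y=y_J$.
For epochs $i=0,1,\ldots$, let $u_i=(1+\eta)^i$,
$$T_i=\lceil pe^{u_i} \rceil, \qquad b_i=u_i+10 \log \Lambda, \qquad \beta_i=2(1+12 \eta)^2 (\sqrt{b_i}+\sqrt{g})^2,$$
and $g_i=g+\log(KT_i^2)$.
\begin{enumerate}
\setcounter{enumi}{3}
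\item Enlarge a test sample, initially empty, until it consists of the design $\beta_i w$ and a separate length $\beta_i/(\eta y_J)^2$ from the leader.
Let $\wtd \mu_k$ be the least squares estimates from the first part, and $\bar x$ the sample mean of the second.
Compute the confidence bounds
\begin{equation} \label{UCB}
U_k=\wtd \mu_k+(1+\eta) h_k \sqrt{2b_i/\beta_i}.
\end{equation}
Let $S_i$ consist of the leader and all arms with $U_k \geq \bar x$.

\item Spend a total length $T_i$ on the following rounds $t=0,1,\ldots$, starting from $A=S_i$ and taking one unit at a time.
Sample the design of Lemma \ref{lemdesign}(b) with $c=2g_i 4^t$.
Remove from $A$ the arms whose estimates from this sample are more than $2^{1-t}$ below the largest one in $A$.
\end{enumerate}

After $n$ rewards $b_i$ is close to $\log(n/p)$, so (\ref{UCB}) is the adjustment of Chan and Hu with dimension in place of arm size.
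The bounds are used for screening and not as an index,
because Lattimore and Szepesv\'{a}ri (2017) showed that optimistic index rules can be far from optimal under (\ref{model}).
The sequence of pilot, planned sample and fallback follows their algorithm.
Designs that use estimated gaps as costs over a decreasing sequence of scales are in Wagenmaker, Katz-Samuels and Jamieson (2021).
Step~5 is the phased elimination of Lattimore and Szepesv\'{a}ri (2020, Chapter 22).
Tolerating some errors and re-examining the survivors is the idea behind the sequential thresholding of Malloy and Nowak (2014).

\smallskip
{\sc Example} 1.
For unrelated arms the pilot makes $h_k$ close to $d_k$ for nearly all inferior $k$.
Step 4 then takes about $2 \log(N/K)/d_k^2$ rewards from arm $k$, as UCB-Large does.

\smallskip
{\sc Example} 2.
Let each arm combine two of $p$ treatments, with mean $\theta_i+\theta_j$.
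Suppose that the permitted pairs form a connected non-bipartite graph of degree $D$, so that $K=pD/2$.
For gaps in a fixed range and a unique optimal arm,
(\ref{rLR}) is of order $pD$ whereas (\ref{rGL}) is of order $p$, by (\ref{rbounds}) below.
The results of the next section give the optimal constant whenever $D=N^{o(1)}$.

\section{Regret lower bound and optimality of UCB-Design}

Let $m=m(\bmu)$ be the rank of the covariates of the optimal arms.
Let $d_{\min}$ and $d_{\max}$ be the smallest and largest gaps of the inferior arms.
In Appendix A we check that
\begin{equation} \label{rbounds}
\tfrac{2(p-m)}{d_{\max}} \leq r(\bmu) \leq \tfrac{2p}{d_{\min}}.
\end{equation}
Define
$$\Theta(\Delta)=\{ \bmu \in \cL: \Delta \leq d_{\min} \leq d_{\max} \leq \Delta^{-1}, \ m(\bmu) \leq (1-\Delta)p \}.$$
By (\ref{rbounds}), $r(\bmu) \geq 2p \Delta^2$ on $\Theta(\Delta)$.
When $K=p$, the parameter set of Chan and Hu with index $\Delta$ is contained in $\Theta(\Delta/2)$.

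In all limits $N \rightarrow \infty$, with $p=N^{\zeta+o(1)}$ and $K=N^{\kappa+o(1)}$ for some $0 \leq \zeta<1$ and $\kappa \geq \zeta$.
The covariates may depend on $N$ in any manner.
A sequence $\Delta=\Delta_N \leq \frac{1}{2}$ is sub-polynomial if $\Delta=N^{-o(1)}$.
An algorithm is called uniformly good when, for each such sequence,
\begin{equation} \label{good}
\sup_{\bmu \in \cL: d_{\max} \leq \Delta^{-1}} \ \sum_{k: d_k \geq \Delta} E_{\bmu} N_k \leq pN^{o(1)}.
\end{equation}

\begin{thm} \label{thm1}
For every uniformly good algorithm and sub-polynomial $\Delta$,
$$\liminf_{N \rightarrow \infty} \Big[ \inf_{\bmu \in \Theta(\Delta)} \tfrac{R_N(\bmu)}{r(\bmu) \log N} \Big] \geq 1-\zeta.$$
\end{thm}

Under (\ref{model}) raising one mean can create near-ties among the others.
This is why (\ref{good}) admits near-ties, while not charging for them.
When $K=p$ the proof changes a single mean, and the definition of uniformly good in Chan and Hu is sufficient for their parameter set.

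Following Chan and Hu, let $\wtd R_N(\bmu)=\sum_k d_k E_{\bmu}(N_k-1)^+$, which leaves out the first reward of each arm.
Let $L=1 \vee \log(N/p)$.
The next theorem holds for all $N$ and all covariates.

\begin{thm} \label{thm2}
UCB-Design satisfies, for all $\bmu \in \cL$ and $0<x \leq 1$,
\begin{equation} \label{safe}
\sum_{k: d_k \geq x} E_{\bmu} N_k \leq Cp \Lambda^3 L x^{-2},
\end{equation}
and for all $\bmu \in \Theta(\Delta)$,
\begin{equation} \label{upper}
\wtd R_N(\bmu) \leq r(\bmu) [(1+C \eta) L+C \eta^{-2} Jg]+C(mL+1) \Lambda^4.
\end{equation}
The same bound holds for $R_N(\bmu)$ with $g+d_{\max}^2$ in place of $g$.
When $K=p$, {\rm (\ref{upper})} holds with $J$ replaced by $1$ and $m$ by $0$.
\end{thm}

\begin{cor} \label{cor1}
Let $0 \leq \zeta'<\zeta<1$ and suppose that
\begin{equation} \label{cond}
\log(\tfrac{1}{\Delta}) \log(\tfrac{K}{p \Delta})=o(\log N).
\end{equation}
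If $\eta \rightarrow 0$ slowly enough, then UCB-Design is uniformly good and
\begin{equation} \label{opt}
\limsup_{N \rightarrow \infty} \Big[ \sup_{\bmu \in \Theta(\Delta): m(\bmu) \leq N^{\zeta'}} \tfrac{\wtd R_N(\bmu)}{r(\bmu) \log N} \Big] \leq 1-\zeta.
\end{equation}
If $d_{\max}$ is also bounded by a constant, then $\wtd R_N$ can be replaced by $R_N$.
When $K=p$, {\rm (\ref{opt})} holds for every sub-polynomial $\Delta$ and with no restriction on $m(\bmu)$.
\end{cor}

To deduce the corollary, fix $\eta$ first.
Then $\Lambda=N^{o(1)}$ and $L=[1-\zeta+o(1)] \log N$.
Condition (\ref{cond}) gives $J=o(\sqrt{\log N})$ and $Jg=o(\log N)$,
and for $K=p$ only $g=o(\log N)$ is required.
The last term of (\ref{upper}) is at most $N^{\zeta'+o(1)}$, whereas $r(\bmu) \geq N^{\zeta+o(1)}$.
Now let $\eta$ decrease slowly.

Theorem \ref{thm1} and Corollary \ref{cor1} establish (\ref{CH}).
For $K=p$ they recover the constant in Theorems 1 and 2 of Chan and Hu.
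(For $K$ and $\Delta$ fixed use (\ref{upper}) directly.)
Unlike UCB-Large, our algorithm takes $\Delta$ as an input.
For $K>p$ we also need (\ref{cond}) and the bound on ties.
If $\Delta$ is fixed, then (\ref{cond}) says exactly that $\kappa=\zeta$.
If $K/p$ is at most a power of $\log N$, then the single choice $\Delta=\exp[-(\log K)^{1/3}]$
covers all gaps between two powers of $\log N$.
We do not treat unknown variances or polynomially small gaps.

\section{UCB adjustments when arm size exceeds dimension}

Consider now $\kappa>\zeta$.
Screening has two requirements to meet.
The optimal arm may be lost with probability about $p/N$.
In addition no more than about $p$ of the $K$ inferior arms should survive,
since otherwise they cannot be examined one by one at small cost.
A gap must therefore amount to $\sqrt{2 \log(N/p)}+\sqrt{2 \log(K/p)}$ standard errors, which suggests (\ref{new}).
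Such sums of square roots are familiar from variable selection with non-adaptive sampling, see Butucea et al.\ (2018).
Theorem \ref{thm3} shows that adaptive sampling cannot avoid the second term.

For $\bmu^0 \in \cL$, let
$$\cN(\bmu^0)=\{ \bmu \in \cL: \max_k |\mu_k-\mu_k^0| \leq (\log N)^{-1/4} \}.$$

\begin{thm} \label{thm3}
Let $0<\zeta<1$ and $\kappa>\zeta$.
For each $N$ let $a_1=(1,0,\ldots,0)$ and $a_k=(0,z_k)$ for $k \geq 2$,
with $z_k$ independent ${\rm N}(0,\frac{1}{p-1} I_{p-1})$.
Let $\bmu^0=(1,0,\ldots,0)$.
With probability one the covariates are such that every uniformly good algorithm has
$$\liminf_{N \rightarrow \infty} \Big[ \sup_{\bmu \in \cN(\bmu^0)} \tfrac{R_N(\bmu)}{r(\bmu) \log N} \Big] \geq (\sqrt{1-\zeta}+\sqrt{\kappa-\zeta})^2.$$
\end{thm}

The algorithm here may know the covariates, $\bmu^0$ and $N$.
For $N$ large the vectors in $\cN(\bmu^0)$ belong to $\Theta(\frac{1}{2})$ and have a unique optimal arm.
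Hence for $\Delta$ fixed and a unique optimal arm,
the constant $1-\zeta$ is attainable for all covariates if and only if $\kappa=\zeta$.

The next theorem shows that the constant in Theorem \ref{thm3} is exact,
and that no other covariates have a larger local constant.
Its algorithm depends on $\bmu^0$, and we do not claim that one algorithm attains (\ref{new}) on all of $\Theta(\Delta)$.

\begin{thm} \label{thm4}
Let $0<\zeta<1$, $\kappa \geq \zeta$ and $\Delta$ be fixed, and let the covariates be arbitrary.
Let $\bmu^0 \in \cL$ have a unique optimal arm and all other gaps in $[2 \Delta,(2 \Delta)^{-1}]$.
There is a uniformly good algorithm with
$$\limsup_{N \rightarrow \infty} \Big[ \sup_{\bmu \in \cN(\bmu^0)} \tfrac{R_N(\bmu)}{r(\bmu) \log N} \Big] \leq (\sqrt{1-\zeta}+\sqrt{\kappa-\zeta})^2.$$
\end{thm}

\section{Proofs of Theorems \ref{thm1} and \ref{thm2}}

Write $\ell=\log N$ and $r=r(\bmu)$.
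The {\it cost} of taking lengths $w_k$ is $\sum_k w_k d_k$.

\subsection{Proof of Theorem \ref{thm1}}

We use the alternative of Lattimore and Szepesv\'{a}ri (2017), regularized so that its gaps stay sub-polynomial.
Fix $0<c<1-\zeta$ and $0<\delta<1$, and let $\bmu \in \Theta(\Delta)$.
By (\ref{KW}) there is a design $\pi$ of total weight $p \Delta^3$ with $v_k(\pi) \leq \Delta^{-3}$ for all $k$.
Its cost is at most $p \Delta^2 \leq r$.
Let $w_k=E_{\bmu} N_k+\pi_k$ and $V=V(w)$, which is non-singular.
We claim that for $N$ large, uniformly in $\bmu$,
\begin{equation} \label{claim}
v_k(w) \leq \tfrac{(1+2 \delta)^2 d_k^2}{2c \ell} \mbox{ for all inferior } k.
\end{equation}
Given this, $(1+2 \delta)^2 w/(c \ell)$ is feasible in (\ref{rGL}), so $R_N(\bmu)+r \geq (1+2 \delta)^{-2} cr \ell$.
Letting $\delta \downarrow 0$ and $c \uparrow 1-\zeta$ proves the theorem.

Suppose that (\ref{claim}) fails for $k$.
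Let $\xi=(1+2 \delta) d_k V^{-1} a_k/v_k(w)$ and $\lambda_j=\mu_j+a_j^T \xi$.
Then $\blambda \in \cL$, $\lambda_k=\mu_*+2 \delta d_k$ and
\begin{equation} \label{KL}
\sum_j w_j (\lambda_j-\mu_j)^2=\xi^T V \xi<2c \ell.
\end{equation}
Moreover $(\lambda_j-\mu_j)^2 \leq v_j(w) \xi^T V \xi \leq 2 \ell \Delta^{-3}$, so the gaps of $\blambda$ are at most $N^{o(1)}$.

Let $D=\{ j: \mu_j=\mu_*, \lambda_j \leq \mu_*+\delta \Delta \}$.
Under $\blambda$ the arms in $D$ have gaps at least $\delta \Delta$.
An arm outside $D$ is inferior under $\bmu$ or has $\lambda_j-\mu_j>\delta \Delta$.
By (\ref{good}) and (\ref{KL}),
$$E_{\blambda} \sum_{j \in D} N_j \leq N^{\zeta+o(1)}, \qquad
E_{\bmu} \sum_{j \notin D} N_j \leq N^{\zeta+o(1)}+\tfrac{2 \ell}{(\delta \Delta)^2}=N^{\zeta+o(1)}.$$
Thus $A=\{ \sum_{j \in D} N_j \geq N/2 \}$ satisfies $P_{\blambda}(A)+P_{\bmu}(A^c) \leq N^{\zeta-1+o(1)}$.

The Kullback--Leibler divergence of $P_{\bmu}$ from $P_{\blambda}$ is ${\rm KL}=\frac{1}{2} \sum_j (\lambda_j-\mu_j)^2 E_{\bmu} N_j<c \ell$.
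The Bretagnolle--Huber inequality gives $P_{\blambda}(A)+P_{\bmu}(A^c) \geq \frac{1}{2} e^{-{\rm KL}} \geq \frac{1}{2} N^{-c}$,
see Lattimore and Szepesv\'{a}ri (2020, Theorem 14.2 and Lemma 15.1).
As $c<1-\zeta$, this is a contradiction for $N$ large.

\subsection{Proof of Theorem \ref{thm2}}

Let $i_N$ be the first $i$ with $u_i \geq L$, and let $b=b_{i_N}$.
Then $T_{i_N} \geq N$ and $u_{i_N} \leq (1+\eta) L$.
From the definitions, $J \leq 3/\Delta$, $g \leq C \Lambda$, $g_i \leq C \Lambda u_i$ and
\begin{equation} \label{sizes}
i_N+1 \leq \sum_{i \leq i_N} u_i \leq \tfrac{2L}{\eta}, \qquad \sum_{i \leq i_N} g_i \leq \tfrac{C \Lambda L}{\eta}, \qquad \beta_{i_N} \leq C \Lambda L.
\end{equation}
Call $h$ {\it accurate at level} $y$ if $h_k \geq y$ for all $k$ and, for some set $B$ of at most $s$ arms,
\begin{equation} \label{acc}
|h_k-(d_k \vee y)| \leq 10 \eta (d_k \vee y) \mbox{ for all } k \notin B.
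\end{equation}
The proof relies on three lemmas. The second is proved in Appendix A.

\begin{lem} \label{lempilot}
Let $\bmu \in \Theta(\Delta)$.
There is an event $H$ determined by the pilot, with $P_{\bmu}(H^c) \leq 6J \Lambda^{-10}$, on which the following hold.
For $0 \leq j \leq J$, the vector $h$ after $j$ updates is accurate at level $y_j$, with the same $B$ for all $j$.
The final leader is optimal.
\end{lem}

\begin{lem} \label{lemcost}
Let $\bmu \in \Theta(\Delta)$ and let $h$ be accurate at level $y \leq \Delta^{-1}$.
The cost of $w(h)$ is at most
$$Cr+\tfrac{C(m+q)}{\eta \Delta y^2}.$$
If $y \leq \Delta$, then $Cr$ can be replaced by $\frac{1}{2}(1+C \eta) r$.
If $K=p$, then $m$ can be replaced by $0$.
\end{lem}

\begin{lem} \label{lemmain}
Consider epochs $0,\ldots,i_N$, for a given leader and a given $h$ with $\min_k h_k \geq y_J$.

{\rm (a)} For $\bmu \in \cL$ and $0<x \leq 1$,
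the expected length taken from arms with $d_k \geq x$ is at most $Cp \Lambda L (\Lambda^2+\eta^{-1} x^{-2})$.

{\rm (b)} If $\bmu \in \Theta(\Delta)$, $h$ is accurate at level $y_J$ and the leader is optimal, then the expected cost is at most
$$(1+C \eta) r (\sqrt{b}+\sqrt{g})^2+C(m+q) \Lambda^4 L.$$
If $K=p$, then $m$ can be replaced by $0$.
\end{lem}

{\sc Proof of Theorem} \ref{thm2}.
Run the algorithm to the end of epoch $i_N$, and let $M_k$ be the total length taken from arm $k$.
At least $N$ rewards have then been drawn, so $N_k \leq \lceil M_k \rceil$.
The length $M_k$ is an integer unless arm $k$ is used in step 1, 2 or 4, and at most $CJp/\eta^2$ arms are so used.
Hence
\begin{equation} \label{round}
\wtd R_N(\bmu) \leq E_{\bmu} \sum_k d_k M_k, \qquad
R_N(\bmu) \leq E_{\bmu} \sum_k d_k M_k+C \eta^{-2} Jp \, d_{\max}.
\end{equation}

Since $\sum_{j \leq J} y_j^{-2} \leq C \Delta^{-2}$, the total length of step 1 is at most $Cp \Lambda^3$,
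and that of step 2 is at most $C(s+1) \Lambda^3$.
With Lemma \ref{lemmain}(a) and $J/\eta^2 \leq C \Lambda^2$, this proves (\ref{safe}).

Let $\bmu \in \Theta(\Delta)$.
Taking $x=\Delta$ in Lemma \ref{lemmain}(a), the expected total cost given any outcome of the pilot is at most $Cp \Lambda^4 L$.
By Lemma \ref{lempilot}, $H^c$ therefore contributes at most $Cq \Lambda^5 L$.
On $H$, step 2 costs at most $C(q+1) \Lambda^4$, and by Lemma \ref{lemcost} step 1 costs at most
\begin{equation} \label{pilotcost}
\tfrac{2g}{\eta^2} \sum_{j<J} \Big[ Cr+\tfrac{C(m+q)}{\eta \Delta y_j^2} \Big] \leq C \eta^{-2} Jgr+C(m+q) \Lambda^4.
\end{equation}
Adding the bound in Lemma \ref{lemmain}(b),
$$E_{\bmu} \sum_k d_k M_k \leq (1+C \eta) r (\sqrt{b}+\sqrt{g})^2+C \eta^{-2} Jgr+C(mL+1) \Lambda^4+Cq \Lambda^5 L.$$
Now $(\sqrt{b}+\sqrt{g})^2 \leq (1+\eta) b+(1+\eta^{-1}) g$, $b \leq (1+\eta) L+g$ and $q \Lambda^5 \leq \eta p \Delta^2 \leq \eta r$.
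This gives (\ref{upper}).
The bound for $R_N$ follows from (\ref{round}), because $p \leq m+\frac{1}{2} r d_{\max}$ by (\ref{rbounds}).

For $K=p$ it remains to improve (\ref{pilotcost}).
By (\ref{acc}), an arm $k \notin B$ is active only when $y_j \geq d_k/2$.
If it is inferior, its total cost in step 1 is thus at most
$$2g \eta^{-2} d_k \sum_{j: y_j \geq d_k/2} y_j^{-2} \leq Cg \eta^{-2} d_k^{-1}.$$
These terms sum to at most $C \eta^{-2} gr$.
The arms in $B$ cost at most $Cq \Lambda^4$, by (\ref{d3}).
$\Box$

\smallskip
{\sc Proof of Lemma} \ref{lempilot}.
Let $B$ be the set of arms that, for some $j$, are active and receive an estimate with error more than $\eta y_j$.
Given the past, such an estimate has variance at most $(\eta y_j)^2/(2g)$.
Hence $P_{\bmu}(k \in B) \leq 2Je^{-g}$ and, by Markov's inequality,
$$P_{\bmu}(|B| \geq s+1) \leq \tfrac{2JKe^{-g}}{p \Lambda^{-20}}=2J \Lambda^{-10}.$$
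The probability that for some $j$ a sample mean in step 2 has error more than $\eta y_j$ is at most $2Je^{-g}$.
Fix an optimal arm $k_*$.
Let $H$ be the event that $|B| \leq s$, that $k_* \notin B$ and that step 2 has no such error.
Then $P_{\bmu}(H^c) \leq 6J \Lambda^{-10}$.

Accuracy at level $y_0$ holds because $d_{\max} \leq y_0$.
We show by induction on $j$ that on $H$, after step 1,
\begin{equation} \label{induct}
|\wht \mu_k-\mu_k| \leq \eta (y_j \vee 4d_k) \mbox{ for all } k \notin B.
\end{equation}
For $j=0$ this is true as all arms are active.

Assume (\ref{induct}) for $j$.
If $k_*$ is not examined in step 2, then some examined arm $k \notin B$ has $\wht \mu_k \geq \wht \mu_{k_*}$.
For this arm $d_k \leq \eta y_j+\eta (y_j \vee 4d_k)$.
In either case an examined arm has gap at most $2 \eta y_j$.
It follows that $|x_j-\mu_*| \leq 3 \eta y_j$ and that the gap of the leader is at most $4 \eta y_j$.
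For $j=J-1$ this is less than $\Delta$, so the final leader is optimal.
For $k \notin B$,
\begin{equation} \label{gapest}
|x_j-\wht \mu_k-d_k| \leq 3 \eta y_j+\eta (y_j \vee 4d_k) \leq 10 \eta (d_k \vee y_{j+1}),
\end{equation}
so the updated $h$ is accurate at level $y_{j+1}$.

An arm $k \notin B$ that is active at the next iteration satisfies (\ref{induct}) for $j+1$, by the definition of $B$.
If it is not active, then $x_j-\wht \mu_k>y_{j+1}$, and (\ref{gapest}) gives $d_k \geq y_{j+1}/2=y_j/4$.
Its old estimate then has error at most $4 \eta d_k$, which completes the induction.
$\Box$

\smallskip
{\sc Proof of Lemma} \ref{lemmain}.
We begin with step 5, conditioned on a set $S_i$ that contains an optimal arm and has rank $\rho_i$.
At most $T_i$ rounds are completed.
The probability that in some round $t$ some estimate has error more than $2^{-t}$ is at most $2KT_i e^{-g_i}=2e^{-g}/T_i$.
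If there is no such error, then no optimal arm is removed, and no arm with gap more than $2^{2-t}$ survives round $t$.
Arms with $d_k \geq x$ are then sampled only in rounds with $2^t \leq 8/x$.
The expected length taken from them is therefore at most
\begin{equation} \label{elim}
C \rho_i g_i x^{-2}+2e^{-g}.
\end{equation}
When $K=p$ each arm in $A$ has weight $\lceil 2g_i 4^t \rceil$,
so $\rho_i$ can be replaced by the number of inferior arms in $S_i$.

The lengths in the test sample are determined by $h$ and the leader.
Hence $\bar x-\wtd \mu_k$ is normal, with standard deviation at most $\sigma_k:=(1+\eta) h_k/\sqrt{\beta_i}$.
An arm is left out of $S_i$ only if $\bar x-\wtd \mu_k>\sigma_k \sqrt{2b_i}$.
For an optimal arm this difference has non-positive mean,
so $S_i$ contains no optimal arm with probability at most $e^{-b_i}$.
By (\ref{sizes}), the expected length of step 5 in such epochs is at most
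\begin{equation} \label{lost}
\sum_{i \leq i_N} T_i e^{-b_i} \leq 2q(i_N+1) \leq 4qL/\eta.
\end{equation}
The test sample has length at most $\beta_{i_N}(2p+\eta^{-2}) y_J^{-2} \leq Cp \Lambda^3 L$.
Part (a) follows from this, (\ref{sizes}), (\ref{lost}) and (\ref{elim}) with $\rho_i \leq p$.

In part (b), for an inferior arm $k \notin B$, the mean of $\bar x-\wtd \mu_k$ is
$$d_k \geq \tfrac{h_k}{1+10 \eta} \geq \tfrac{(1+\eta) h_k}{1+12 \eta}=\sigma_k (\sqrt{2b_i}+\sqrt{2g}).$$
This arm is thus in $S_i$ with probability at most $e^{-g}$.
The expected number of inferior arms in $S_i$ is at most $s+Ke^{-g} \leq 2q$, and so $E_{\bmu} \rho_i \leq m+2q$.
By (\ref{sizes}), (\ref{lost}) and (\ref{elim}) with $x=\Delta$, and since $d_{\max} \leq \Delta^{-1}$,
step 5 has expected cost at most $C(m+q) \Lambda^4 L$.
The leader costs nothing, and by Lemma \ref{lemcost} the rest of the test sample costs at most
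$$\beta_{i_N} \Big[ \tfrac{1}{2}(1+C \eta) r+\tfrac{C(m+q)}{\eta \Delta^3} \Big] \leq (1+C \eta) r (\sqrt{b}+\sqrt{g})^2+C(m+q) \Lambda^4 L.$$
When $K=p$ neither bound involves $m$.
$\Box$

\section{Proofs of Theorems \ref{thm3} and \ref{thm4}}

As before $\ell=\log N$. Let $\bar \Phi$ be the upper tail probability of the standard normal.

\subsection{Proof of Theorem \ref{thm3}}

We bound from below the average of $K-1$ likelihood ratios.
As in the detection of sparse mixtures, see Donoho and Jin (2004), the bound comes from a few large terms.
A small normal perturbation of $\theta$ prevents an adaptive sampler from suppressing these terms.

Fix a rational $c$ with $0<c<(\sqrt{1-\zeta}+\sqrt{\kappa-\zeta})^2$.
Choose $1<t<2$ and $0<\alpha<\kappa-\zeta$ such that
\begin{equation} \label{omega}
\omega:=[(t \sqrt{c}-\sqrt{\alpha})^+]^2<1-\zeta.
\end{equation}
Let $p_0=p-1$, $n=\lfloor 2cp_0 \ell \rfloor$ and $\tau=\ell^{-1}$.
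Let $\xi \sim {\rm N}(0,\tau^2 I_{p_0})$ and $e_1,\ldots,e_n \sim {\rm N}(0,1)$ be independent of each other and of the covariates.
For a sequence $(k_1,\ldots,k_n)$ in $\{ 2,\ldots,K \}$, define $Y_i=z_{k_i}^T \xi+e_i$ and
\begin{gather*}
V=\sum_{i=1}^n z_{k_i} z_{k_i}^T, \qquad W=V(I+\tau^2 V)^{-1}, \qquad G=(I+\tau^2 V)^{-1} \sum_{i=1}^n z_{k_i} Y_i, \\
v=p_0^{-1} \tr W, \qquad x=\min(\sqrt{2 \alpha \ell},t \sqrt{v}).
\end{gather*}
Call arm $k \geq 2$ {\it unresolved} by the sequence if
\begin{equation} \label{unres}
z_k^T G \geq x|G|/\sqrt{p_0} \quad \mbox{and} \quad z_k^T W z_k \leq v+1.
\end{equation}

\begin{lem} \label{lemunres}
With probability one the covariates have the following properties for all large $N$.
First, $| \, |z_k|^2-1| \leq \ell^{-1}$ for all $k \geq 2$.
Second, with probability at least $1-N^{-1}$ over $(\xi,e_1,\ldots,e_n)$,
every sequence leaves at least $K \bar \Phi(x)/8$ arms unresolved.
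\end{lem}

{\sc Proof of Theorem} \ref{thm3}.
Fix covariates as in Lemma \ref{lemunres}, and a uniformly good algorithm.
Let $P_0$ refer to the random parameter $\theta=(1,\xi)$, and $P_k$ to $\theta=(1,\xi+tz_k)$.
Let $k_1,\ldots,k_n$ be the first $n$ choices other than arm 1, and let $Y_1,\ldots,Y_n$ be their rewards.
If there are fewer than $n$ such choices, complete the list with rewards from arm 2 drawn after time $N$.
Under $P_0$ we may take $Y_i=z_{k_i}^T \xi+e_i$.

Let $\cF$ be generated by these choices and rewards, the whole reward sequence of arm 1 and the randomization of the algorithm.
The event $A=\{ N-N_1 \leq n \}$ belongs to $\cF$.
We show that $P_0(A) \rightarrow 0$.

Under $P_0$ and given $\cF$, $\xi$ is normal with mean $\tau^2 G$ and covariance $\tau^2 I-\tau^4 W$.
Therefore the likelihood ratio of $P_k$ to $P_0$ on $\cF$ is
$$Q_k=E_0 \Big[ \exp \Big( \tfrac{tz_k^T \xi}{\tau^2}-\tfrac{t^2 |z_k|^2}{2 \tau^2} \Big) \Big| \cF \Big]
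=\exp(tz_k^T G-\tfrac{t^2}{2} z_k^T W z_k).$$
In addition,
$$E_0(|\xi|^2 \mid \cF)-p_0 \tau^2=\tau^4 (|G|^2-\tr W).$$
The left side has mean zero and variance at most ${\rm Var}(|\xi|^2)=2p_0 \tau^4$.
By Chebyshev's inequality,
\begin{equation} \label{Gbig}
P_0(|G|^2/p_0<v-1) \leq 2 \ell^4/p_0 \rightarrow 0.
\end{equation}

We have $v \leq p_0^{-1} \tr V \leq 2c(\ell+1)$.
Outside the event in (\ref{Gbig}), an unresolved arm satisfies
$$\log Q_k \geq tx(\sqrt{v}-1)-\tfrac{t^2}{2}(v+1)=tx \sqrt{v}-\tfrac{t^2 v}{2}-o(\ell).$$
Also $\log \bar \Phi(x) \geq -\frac{x^2}{2}-o(\ell)$.
Lemma \ref{lemunres} applies to all sequences, and in particular to the one chosen by the algorithm.
So with $P_0$-probability tending to 1,
$$\log \Big( K^{-1} \sum_{k \geq 2} Q_k \Big) \geq -\tfrac{1}{2}(t \sqrt{v}-x)^2-o(\ell) \geq -\omega \ell-o(\ell).$$
Consequently
\begin{equation} \label{mix}
K^{-1} \sum_{k \geq 2} P_k(A) \geq N^{-\omega-o(1)} [P_0(A)-o(1)].
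\end{equation}

The event $\max_j |z_j^T \xi|>\ell^{-1/4}$ has probability at most $2K \exp(-\ell^{3/2}/4)=o(N^{-1})$.
Outside it, the mean vector under $P_0$ lies in $\cN(\bmu^0)$.
Outside it too, for $N$ large, the means under $P_k$ lie in $[-4,4]$ and arm $k$ exceeds arm 1 by at least $(t-1)/2$.
Since $N_1 \geq N/2$ on $A$, it follows from (\ref{good}) and Markov's inequality that $P_k(A) \leq N^{\zeta-1+o(1)}$, uniformly in $k$.
By (\ref{omega}) and (\ref{mix}), $P_0(A) \rightarrow 0$.

Hence there exist $\bmu \in \cN(\bmu^0)$ with $P_{\bmu}(A) \rightarrow 0$.
Their inferior arms have gaps $1+o(1)$, so $R_N(\bmu) \geq [1-o(1)] n$, while $r(\bmu) \leq [2+o(1)] p$ by (\ref{rbounds}).
The lower limit in the theorem is thus at least $c$, and we let $c$ increase to (\ref{new}).
$\Box$

\smallskip
{\sc Proof of Lemma} \ref{lemunres}.
By the $\chi^2$ tail bound, the first property fails with probability at most $2K \exp[-p_0/(8 \ell^2)]$, which is summable in $N$.

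For the second, fix a sequence and condition on $\xi$, the $e_i$ and the $z_{k_i}$.
This determines $G$, $W$ and $x$.
For $N$ large at least $K/2$ of the $z_k$ remain, and they are independent N$(0,p_0^{-1} I)$.
Each satisfies the first inequality of (\ref{unres}) with probability at least $\bar \Phi(x) \geq N^{-\alpha+o(1)}$.

Lemma 1 of Laurent and Massart (2000) states that for independent standard normal $Z_i$, a vector $f$ of non-negative weights and $u>0$,
$$P \Big( \sum_i f_i (Z_i^2-1) > 2|f| \sqrt{u}+2u \max_i f_i \Big) \leq e^{-u}.$$
The eigenvalues of $W/p_0$ lie in $[0,\ell^2/p_0]$.
Taking $u=\ell^2$, the second inequality of (\ref{unres}) fails with probability at most $e^{-\ell^2} \leq \bar \Phi(x)/2$ for $N$ large.

The number of unresolved arms among the remaining ones is thus binomial, with mean at least $K \bar \Phi(x)/4$.
By Chernoff's bound it is less than $K \bar \Phi(x)/8$ with probability at most
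$$\exp[-K \bar \Phi(x)/32] \leq \exp(-N^{\kappa-\alpha+o(1)}).$$
There are at most $K^n=\exp(N^{\zeta+o(1)})$ sequences, and $\kappa-\alpha>\zeta$.
The probability that some sequence fails is therefore at most $N^{-3}$ for $N$ large.
Markov's inequality and the Borel--Cantelli lemma finish the proof.
$\Box$

\subsection{Proof of Theorem \ref{thm4}}

Let $d_k^0$ be the gaps of $\bmu^0$.
Apply UCB-Design with $\eta=\ell^{-1/5}$ and no pilot.
Take $h_k=d_k^0 \vee y_J$, and take the optimal arm of $\bmu^0$ as leader.
Here $\log \Lambda=O(\log \ell)$, and at most $Cp/\eta^2$ arms have fractional lengths.
The algorithm is thus uniformly good by Lemma \ref{lemmain}(a).

If $\bmu \in \cN(\bmu^0)$, then $|d_k-d_k^0| \leq 2 \ell^{-1/4}=o(\eta)$.
So for $N$ large, $\bmu \in \Theta(\Delta)$, the leader is its only optimal arm, and (\ref{acc}) holds at level $y_J$ with $B$ empty.
By Lemma \ref{lemmain}(b), after rounding up the lengths,
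$$R_N(\bmu) \leq (1+C \eta) r (\sqrt{b}+\sqrt{g})^2+C(1+q) \Lambda^4 L+\tfrac{Cp}{\eta^2 \Delta}.$$
The last two terms are $o(p \ell)$, whereas $r \geq 2p \Delta^2$.
Finally $b=[1-\zeta+o(1)] \ell$ and $g=[\kappa-\zeta+o(1)] \ell$.

\begin{appendix}
\section{Proofs of (\ref{rbounds}) and Lemmas \ref{lemdesign} and \ref{lemcost}}

If $V(w)$ is non-singular, then $v_k(w)=a_k^T V(w)^{-1} a_k$ and $\sum_k w_k v_k(w)=p$.
Moreover for any set $O$ of arms,
\begin{equation} \label{rank}
\sum_{k \in O} w_k v_k(w) \leq {\rm rank} \{ a_k: k \in O \}.
\end{equation}
Indeed the left side is the trace of a matrix that has at most this rank and has eigenvalues in $[0,1]$.

We use two known results.
The first is the theorem of Kiefer and Wolfowitz (1960), applied to the vectors $a_k/h_k$.
For any positive $h_k$ there is a design $\pi$ with
\begin{equation} \label{KW}
v_k(\pi) \leq h_k^2 \mbox{ for all } k, \qquad \sum_k \pi_k h_k^2=p.
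\end{equation}
In particular $\Psi(h) \leq p/y$ when $\min_k h_k \geq y$.

The second is due to de Carli Silva, Harvey and Sato (2016), extending Batson, Spielman and Srivastava (2012).
Let $A_1,\ldots,A_K$ be positive semidefinite $n \times n$ matrices with sum $A$, and let $0<\epsilon<1$.
Then there are $x_k \geq 0$, at most $Cn/\epsilon^2$ of them positive, such that $A \preceq \sum_k x_k A_k \preceq (1+\epsilon) A$.
Apply this to the block diagonal matrices $w_k \, {\rm diag}(a_k a_k^T,f_k)$, where $f_k \geq 0$.
It shows that any design $w$ can be {\it thinned} to a design $\bar w$ with at most $Cp/\epsilon^2$ positive weights and
\begin{equation} \label{thin}
V(\bar w) \succeq V(w), \qquad \sum_k \bar w_k f_k \leq (1+\epsilon) \sum_k w_k f_k.
\end{equation}

The next lemma is the repair step mentioned in the introduction.
Its proof builds on the log-determinant argument of Kiefer and Wolfowitz.

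\begin{lem} \label{lemrepair}
Let $h_k>0$ and let $w=w'+w''$ be a sum of two designs, with $v_k(w) \leq h_k^2$ for all $k$.
For each $\epsilon>0$ there is a design $\pi$ such that
$$v_k(w'+\pi) \leq (1+\epsilon) h_k^2 \mbox{ for all } k, \qquad \sum_k \pi_k h_k^2 \leq \epsilon^{-1} \sum_k w_k'' v_k(w).$$
\end{lem}

{\sc Proof}.
Let $\pi \geq 0$ maximize $\log \det V(w'+\pi)-(1+\epsilon) \sum_k \pi_k h_k^2$.
The maximum is attained because the penalty is linear and the first term grows logarithmically,
and $V(w'+\pi)$ is non-singular there.
The $k$th partial derivative is $v_k(w'+\pi)-(1+\epsilon) h_k^2$.
It is non-positive, and it vanishes when $\pi_k>0$.
This gives the first claim. It also gives
\begin{align*}
(1+\epsilon) \sum_k \pi_k h_k^2 & = p-\tr[V(w') V(w'+\pi)^{-1}] \\
& \leq p-\tr[V(w') V(w+\pi)^{-1}] \\
& = \sum_k (w_k''+\pi_k) v_k(w+\pi) \leq \sum_k w_k'' v_k(w)+\sum_k \pi_k h_k^2,
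\end{align*}
from which the second claim follows.
$\Box$

\smallskip
{\sc Proof of} (\ref{rbounds}).
Let $w$ be feasible in (\ref{rGL}).
Adding weight to the optimal arms makes $V(w)$ non-singular at no cost.
By (\ref{rank}),
$$p \leq m+\tfrac{1}{2} \sum_k w_k d_k^2 \leq m+\tfrac{1}{2} d_{\max} \sum_k w_k d_k.$$
For the upper bound apply (\ref{KW}) with $h_k=(d_k \vee d_{\min})/\sqrt{2}$.
$\Box$

\smallskip
{\sc Proof of Lemma} \ref{lemdesign}.
Thin a minimizer for $\Psi(h)$, with $f_k=h_k$ and $\epsilon=\eta$.
The result $\bar w$ satisfies (\ref{d1}) and $\sum_k \bar w_k h_k \leq (1+\eta) \Psi(h)$,
so its total weight is at most $(1+\eta) p/y^2$.
Write $\bar w=w'+w''$, where $w''$ consists of the $\lfloor q \rfloor$ largest weights.
Every weight of $w'$ is at most $(1+\eta) p/(qy^2)$.

By Lemma \ref{lemrepair} with $\epsilon=\eta$, and (\ref{rank}),
there is a design $\pi$ with $v_k(w'+\pi) \leq (1+\eta) h_k^2$ and $\sum_k \pi_k h_k^2 \leq q/\eta$.
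Thin it to $\bar \pi$, with $f_k=h_k^2$ and $\epsilon=\frac{1}{2}$, and let $w=(1+\eta)(w'+\bar \pi)$.
Then (\ref{d1}) and the bound on the number of positive weights hold.
Since $(1+\eta) \sum_k \bar \pi_k h_k^2 \leq 3q/\eta$, we obtain (\ref{d2}), and hence the bound on the total weight.
Since $sp/q \leq q$, we obtain (\ref{d3}).

For part (b), work in the span of the covariates of $A$.
Take the design (\ref{KW}) with $h_k=1$, thin it with $f_k=1$ and $\epsilon=\frac{1}{2}$, multiply by $c$ and round up.
$\Box$

\smallskip
{\sc Proof of Lemma} \ref{lemcost}.
Let $\gamma=(1-10 \eta)^{-1} \leq 2$. By (\ref{acc}),
$$\gamma^{-1}(d_k \vee y) \leq h_k \leq \gamma (d_k \vee y) \mbox{ for } k \notin B.$$
By (\ref{d3}) the arms in $B$ cost at most $4q/(\eta \Delta y^2)$.
When $K=p$ the other arms cost $\sum_{k \notin B} d_k h_k^{-2} \leq \gamma^2 r/2$, and we are done.
In general they cost at most $\gamma \sum_k w_k(h) h_k$.
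In view of (\ref{d2}), $s \leq q$ and $y \leq \Delta^{-1}$, it is enough to prove that
\begin{equation} \label{Psi}
\Psi(h) \leq (1+\epsilon) \Big( \tfrac{\gamma^3 r}{2}+\tfrac{m+s}{\epsilon y} \Big)
\end{equation}
for $\epsilon=1$, and also for $\epsilon=\eta$ when $y \leq \Delta$.

Let $w^*$ be feasible in (\ref{rGL}).
Let $O$ consist of $B$ and the optimal arms, and let $D=\{ k \notin O: d_k<y \}$.
Define $w_k=\frac{1}{2} \gamma^2 w_k^*+h_k^{-2} {\bf 1}_{\{ k \in O \}}$.
Then $v_k(w) \leq d_k^2/\gamma^2 \leq h_k^2$ for $k \notin O$, and $v_k(w) \leq w_k^{-1} \leq h_k^2$ for $k \in O$.
Let $w''$ be the restriction of $w$ to $O \cup D$, and let $w'=w-w''$.
By (\ref{rank}),
$$\sum_k w_k'' v_k(w) \leq m+s+\tfrac{y}{2} \sum_{k \in D} w_k^* d_k, \qquad
\sum_k w_k' h_k \leq \tfrac{\gamma^3}{2} \sum_{k \notin D} w_k^* d_k.$$
With $\pi$ from Lemma \ref{lemrepair}, the design $(1+\epsilon)(w'+\pi)$ is feasible for $\Psi(h)$.
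Since $h_k \geq y$,
$$\Psi(h) \leq (1+\epsilon) \Big( \tfrac{\gamma^3}{2} \sum_{k \notin D} w_k^* d_k+\tfrac{1}{2 \epsilon} \sum_{k \in D} w_k^* d_k+\tfrac{m+s}{\epsilon y} \Big).$$
For $\epsilon=1$ the second coefficient is no larger than the first, and for $y \leq \Delta$ the set $D$ is empty.
Taking the infimum over $w^*$ gives (\ref{Psi}).
$\Box$
\end{appendix}

\end{document}
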